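\documentclass[a4paper,11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hp}{\widehat{p}}

\newtheorem{cond}{Condition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{A short proof of the risk bounds for the thresholding rule\\ under Gaussian scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the multiple testing rule that thresholds the posterior shrinkage weight of a Gaussian scale mixture prior. \citet{Salomond2017} bounded its Bayes risk, and the sum of its false discovery and false nondiscovery rates, under general conditions on the mixing density. We give a short, self-contained proof of these bounds, under the same conditions and with a smaller constant. The main step compares the marginal density of an observation at two points and applies Jensen's inequality once. It replaces the analysis of the posterior over several ranges of the variance, along with the supporting lemmas on regular variation. The empirical Bayes versions follow without any further estimate on the posterior.
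\end{abstract}

\section{Introduction}

Continuous shrinkage priors are a common tool in sparse problems. Their posteriors give no mass to zero, so testing with them requires a substitute for the inclusion probability. \citet{Carvalho2010} suggested the posterior shrinkage weight. The Bayes risk of the resulting rule was studied by \citet{Datta2013} for the horseshoe, and by \citet{Ghosh2016} and \citet{Ghosh2017} for global-local priors with polynomial tails. \citet{Salomond2017} treated a much wider class, described by conditions that \citet{vanderPas2016} had introduced for estimation. His results are the subject of this paper.

The observations follow the sequence model
\begin{equation}\label{eq:model}
X_i=\theta_i+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent standard normal errors. Under the prior the coordinates are independent, with
\begin{equation}\label{eq:prior}
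\theta_i\mid\sigma_i^2\sim\mathcal N(0,\sigma_i^2),\qquad \sigma_i^2\sim\pi,
\end{equation}
where $\pi$ is a probability density on $(0,\infty)$ that may depend on $n$. Put $\kappa_i=\sigma_i^2/(1+\sigma_i^2)$ and $m_x=\E(\kappa_i\mid X_i=x)$. For a fixed $\alpha\in(0,1)$, the thresholding rule $\Xi=(\xi_1,\dots,\xi_n)$ tests the hypotheses $\theta_i=0$ by
\[
\xi_i=\1\{m_{X_i}>\alpha\}.
\]

Let $S_0=\{i:\theta_i\ne0\}$. The numbers of false discoveries and of missed signals are
\[
V=\sum_{i\notin S_0}\xi_i,\qquad W=\sum_{i\in S_0}(1-\xi_i).
\]
When the data come from a two-group model $\mu$, the Bayes risk of \citet{Bogdan2011} is $R^\mu(\Xi)=\E_\mu(V+W)$. When $\theta$ is fixed and has $p_n$ nonzero coordinates, the risk of \citet{AriasCastro2017} is the sum of the false discovery and false nondiscovery rates,
\[
R_n^{sup}(\Xi)=\E_\theta\Big(\frac{V}{(V+p_n-W)\vee1}\Big)+\E_\theta\Big(\frac{W}{p_n}\Big).
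\]

The main theorem of \citet{Salomond2017}, his Theorem 3.1, bounds $R^\mu$. His other three theorems bound $R_n^{sup}$ and allow the sparsity to be estimated. The difficult point in all of them is that $m_x$ exceeds $\alpha$ once $|x|$ passes an explicit level, although the prior changes with $n$. His argument, adapted from \citet{vanderPas2016}, splits the integral defining $1-m_x$ into three ranges. It bounds the normalizing constant in two ways on a window that moves with $x$, and relates this window to the middle range through two lemmas on regular variation.

We do not estimate that integral. If $f$ is proportional to the marginal density of $X_i$ under the prior, Jensen's inequality gives
\[
(x^2-r^2)(1-m_x)\le 2\log\frac{f(r)}{f(x)}.
\]
For a suitable $r$, a translation of the variance shows that the right side is at most linear in $|x|$. Hence $1-m_x\lesssim1/(|x|-r)$, which settles the matter for every $\alpha$. Two smaller simplifications complete the proof. The type I error is reduced to a single normal tail. The false discovery rate is handled by an inequality between fractions, in place of a Chernoff bound.

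Several ingredients have precedents. The inequality above expresses the classical fact that a normal scale mixture density is log-convex in $x^2$. \citet{Jiang2009} use Jensen's inequality under the posterior in a related way, to bound the score of a location mixture in terms of its density. Our translation estimate plays the part of the log-Lipschitz assumption on the slab in \citet{Johnstone2004}. The upper bound on $m_x$ used for the type I error is essentially that of \citet{vanderPas2016} and \citet{Salomond2017}, and we include its derivation.

Later work has obtained sharper conclusions for more specific priors. \citet{Paul2025} show that horseshoe-type priors reach the minimax testing risk found by \citet{Abraham2024}. \citet{Banerjee2026} reach it with the horseshoe and a different rule. \citet{Han2026} expands the solution of $m_x=1/2$ for smooth global-local priors with polynomial tails. These results do not cover the class considered here, for which the only earlier proof we know is Salomond's.

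Section \ref{sec:cond} recalls the conditions on the prior. Sections \ref{sec:det} and \ref{sec:adapt} state the bounds for known and for estimated sparsity. Their proofs are in Section \ref{sec:proofs} and Appendix \ref{app:adapt} respectively.

\paragraph{Notations}
We write $\wedge$ and $\vee$ for minimum and maximum, and $\phi$ and $\Phi$ for the standard normal density and distribution function. The symbol $\lesssim$ hides a constant that does not depend on $n$, $p$ or $x$. For $0<p<n$ we set
\[
\tau=p/n,\qquad \nu=\sqrt{\log(n/p)},\qquad s=\tau\nu^2 .
\]

\section{Prior conditions}\label{sec:cond}

Define
\[
\kappa(u)=\frac{u}{1+u},\qquad g(u)=\frac{\pi(u)}{\sqrt{1+u}},\qquad
f(x)=\int_0^\infty e^{-\frac{x^2}{2(1+u)}}g(u)\,du .
\]
Since $X_i\mid\sigma_i^2\sim\mathcal N(0,1+\sigma_i^2)$, the posterior density of $\sigma_i^2$ given $X_i=x$ is
\begin{equation}\label{eq:post}
u\mapsto e^{-x^2(1-\kappa(u))/2}\,g(u)/f(x).
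\end{equation}
The mean of $\kappa$ under this density is $m_x$, which is therefore even in $x$.

The following conditions are those of \citet{Salomond2017}. Their constants do not depend on $n$ or $p$.

\begin{defn}
A function $L$ is uniformly regularly varying with constants $R\ge1$ and $u_0>0$ if $R^{-1}\le L(au)/L(u)\le R$ whenever $1\le a\le2$ and $u\ge u_0$.
\end{defn}

\begin{cond}\label{cond1}
We have $\pi(u)=L_n(u)e^{-bu}$, where $b\ge0$ and $L_n$ is uniformly regularly varying with constants $R$ and $u_0$. In addition, for some $C',b'>0$, $K\ge0$ and $u_*\ge1$,
\begin{equation}\label{eq:tail}
C'\pi(u)\ge\tau^Ke^{-b'u}\qquad (u\ge u_*).
\end{equation}
\end{cond}

This condition governs the detection of signals. The next two govern the behaviour of the rule on noise.

\begin{cond}\label{cond2}
For some $c>0$, $\int_0^1\pi(u)\,du\ge c$.
\end{cond}

\begin{cond}\label{cond3}
For some $C>0$,
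\[
\int_s^\infty\Big(u\wedge\frac{\nu^3}{\sqrt u}\Big)\pi(u)\,du
+\nu\int_1^{\nu^2}\frac{\pi(u)}{\sqrt u}\,du\le Cs .
\]
\end{cond}

When $\nu\ge1$, the minimum equals $u$ on $[s,1]$ and is at least $\nu/\sqrt u$ on $[\nu^2,\infty)$. Condition \ref{cond3} then implies
\begin{equation}\label{eq:cond3}
\int_s^1u\,\pi(u)\,du+\nu\int_1^\infty\frac{\pi(u)}{\sqrt u}\,du\le Cs .
\end{equation}
The risk bounds involve $c$ and $C$ only through
\[
A=\frac{2C}{c\alpha}.
\]

\section{Deterministic $p$}\label{sec:det}

From now on $p_n/n\to0$. In this section the prior is tuned with $p=p_n$. The Bayes risk is computed in the following model.

\begin{assumption}\label{ass:mu}
Under $\mu$ the coordinates are independent, and each index belongs to $S_0$ with probability $p_n/n$. The law of $X_i$ is $\mathcal N(0,1)$ if $i\notin S_0$ and $\mathcal N(0,\psi_n)$ if $i\in S_0$, where $\psi_n=C_\psi^{-1}\log(n/p_n)(1+o(1))$ for some $C_\psi>0$.
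\end{assumption}

Replacing the variance $\psi_n$ by $1+\psi_n$ leaves this assumption unchanged, so it does not matter whether $\psi_n$ includes the noise.

\begin{thm}\label{thm:bayes}
Let the prior \eqref{eq:prior} satisfy Conditions \ref{cond1}--\ref{cond3} with $p=p_n$, and let Assumption \ref{ass:mu} hold. For every fixed $\alpha\in(0,1)$,
\[
R^\mu(\Xi)\le p_n\Big(A+2\Phi\Big(\sqrt{2K(1+u_0)C_\psi}\Big)-1+o(1)\Big).
\]
\end{thm}

This implies Theorem 3.1 of \citet{Salomond2017}, which has the larger constant $A'=8\sqrt{\pi}\,C/(c\alpha)$ in place of $A$.

For the second risk, let
\[
\Theta_n(\rho)=\{\theta\in\R^n:\ |S_0|=p_n,\ |\theta_i|\ge\rho\text{ for all }i\in S_0\}.
\]

\begin{thm}\label{thm:sep}
In model \eqref{eq:model}, let the prior \eqref{eq:prior} satisfy Conditions \ref{cond1}--\ref{cond3} with $p=p_n$. There is a constant $C_1$, determined by $\alpha$ and the constants of Condition \ref{cond1}, with the following property. If $v_n\to\infty$ and $\rho_n=C_1+\sqrt{2K(1+u_0)\log(n/p_n)}+v_n$, then for all large $n$
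\[
\sup_{\theta\in\Theta_n(\rho_n)}R_n^{sup}(\Xi)\le\frac{A}{A+1}+\Phi(-v_n).
\]
\end{thm}

This implies his Theorem 3.2, whose first term is $A'/(A'+\lambda)$ with $0<\lambda<1$. Both proofs remain valid when $C=C_n$ is a bounded sequence, and in particular when $C_n\to0$.

\section{Adaptive results}\label{sec:adapt}

Now let $p_n\ge1$ be unknown, and let $\hp>0$ be an estimator of it. To each possible value $p$ of $\hp$ corresponds a density $\pi_p$. The rule $\Xi^{\hp}$ thresholds the weights computed from $\pi_{\hp}$. We say that Conditions \ref{cond1}--\ref{cond3} hold with $p=\hp$ if each $\pi_p$ satisfies them at level $p$, with common constants. The requirements on $\hp$ are again taken from \citet{Salomond2017}.

\begin{cond}\label{cond4}
For some $C^u,c_d>0$ and $C_d,\zeta\ge0$, we have $\P_\mu(\hp>C^up_n)=o(p_n/n)$ and
\[
\P_\mu\Big(\hp\ge c_d\,p_n(n/p_n)^{-\zeta}e^{-C_d\sqrt{K\log(n/p_n)}}\Big)\to1 .
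\]
\end{cond}

\begin{thm}\label{thm:abayes}
Under Assumption \ref{ass:mu}, Conditions \ref{cond1}--\ref{cond3} with $p=\hp$, and Condition \ref{cond4},
\[
R^\mu(\Xi^{\hp})\le p_n\Big(AC^u+2\Phi\Big(\sqrt{2K(1+u_0)(1+\zeta)C_\psi}\Big)-1+o(1)\Big).
\]
\end{thm}

\begin{cond}\label{cond5}
For some $C^u>0$ and some sequences $\gamma_n>0$ and $\rho_n^0$, we have $\P_\theta(\gamma_n\le\hp\le C^up_n)\to1$ uniformly over $\theta\in\Theta_n(\rho_n^0)$.
\end{cond}

\begin{thm}\label{thm:asep}
Assume Conditions \ref{cond1}--\ref{cond3} with $p=\hp$, and Condition \ref{cond5}. If $v_n\to\infty$ and $\rho_n=C_1+\sqrt{2K(1+u_0)\log(n/\gamma_n)}+v_n$, then
\[
\sup_{\theta\in\Theta_n(\rho_n\vee\rho_n^0)}R_n^{sup}(\Xi^{\hp})\le\frac{AC^u}{AC^u+1}+\Phi(-v_n)+o(1).
\]
\end{thm}

These imply Salomond's Theorems 4.1 and 4.2, with the same gain in the constant as before.

\section{Proofs}\label{sec:proofs}

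\subsection{Proof of Theorem \ref{thm:bayes}}

We find a level $t(p)$ below which the rule accepts, and a level $T(p)$ above which it rejects.

\subsubsection{Control of the type I error}

\begin{lem}\label{lem:accept}
Define $t=t(p)>0$ by $e^{-t^2/2}=A\tau\nu$. For all sufficiently small $\tau$ we have $2\Phi(-t)\le A\tau$ and, under Conditions \ref{cond2} and \ref{cond3}, $m_x\le\alpha$ whenever $|x|\le t$.
\end{lem}

\begin{proof}
Take $\tau$ so small that $\nu\ge1$, $s\le\alpha/4$ and $A\tau\nu\le\sqrt\tau$. The last inequality says that $t\ge\nu$, so $2\Phi(-t)\le e^{-t^2/2}/t\le A\tau$.

Let $|x|\le t$. Condition \ref{cond2} gives $f(x)\ge ce^{-x^2/2}/\sqrt2$. Insert this in \eqref{eq:post}, and use $\kappa\le s$ on $(0,s]$ and $\kappa\le1/2$ on $[s,1]$, to get
\[
m_x\le s+\frac{\sqrt2}{c}\Big(e^{t^2/4}\int_s^1u\,\pi(u)\,du+e^{t^2/2}\int_1^\infty\frac{\pi(u)}{\sqrt u}\,du\Big).
\]
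Since $e^{t^2/4}\ge t\ge\nu$, inequality \eqref{eq:cond3} bounds the bracket by $Cs\,e^{t^2/2}/\nu=C/A=c\alpha/2$. Hence $m_x\le\alpha/4+\alpha/\sqrt2<\alpha$.
\end{proof}

\subsubsection{Control of the type II error}

\begin{lem}\label{lem:reject}
Assume Condition \ref{cond1} and put $r=\sqrt{2K(1+u_0)\log(n/p)}$. There is $B\ge1$, depending only on the constants of that condition, such that
\[
1-m_x\le\frac{2B}{|x|-r}\qquad\text{for }|x|\ge r+1 .
\]
\end{lem}

\begin{proof}
Let $x\ge r+1$. We compare both $f(r)$ and $f(x)$ with $Q=\int_{u_0}^\infty g(u)\,du$. Integrating \eqref{eq:tail} shows that $\tau^K\lesssim Q$. By the choice of $r$,
\begin{equation}\label{eq:upper}
f(r)\le e^{-\frac{r^2}{2(1+u_0)}}+Q=\tau^K+Q\lesssim Q .
\end{equation}

From any $u\ge u_0$ one reaches $u+x$ in $k=\lceil x/u_0\rceil$ equal steps, each of which at most doubles the argument. Thus $\pi(u+x)\ge R^{-k}e^{-bx}\pi(u)$. Using also $x\le1+u+x\le(1+u)e^x$, we obtain
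\begin{equation}\label{eq:lower}
f(x)\ge e^{-x/2}\int_{u_0}^\infty g(u+x)\,du\ge R^{-k}e^{-(b+1)x}\,Q .
\end{equation}

As $x\ge1$, dividing \eqref{eq:upper} by \eqref{eq:lower} gives $f(r)/f(x)\le e^{Bx}$ for a constant $B\ge1$. By \eqref{eq:post} and Jensen's inequality,
\[
e^{Bx}\ge\frac{f(r)}{f(x)}
=\E\Big(e^{(x^2-r^2)(1-\kappa_i)/2}\Bigm|X_i=x\Big)
\ge e^{(x^2-r^2)(1-m_x)/2}.
\]
The lemma follows, because $x^2-r^2\ge x(x-r)$.
\end{proof}

In particular, $m_x>\alpha$ as soon as
\begin{equation}\label{eq:T}
|x|\ge T(p):=\sqrt{2K(1+u_0)\log(n/p)}+\frac{3B}{1-\alpha}.
\end{equation}
A false discovery therefore requires $|X_i|>t(p_n)$, and a missed signal requires $|X_i|<T(p_n)$. For large $n$ this gives
\[
R^\mu(\Xi)\le Ap_n+p_n\Big(2\Phi\big(T(p_n)/\sqrt{\psi_n}\big)-1\Big).
\]
Since $T(p_n)^2/\psi_n\to2K(1+u_0)C_\psi$, Theorem \ref{thm:bayes} is proved. \qed

\subsection{Proof of Theorem \ref{thm:sep}}

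Take $C_1=1+3B/(1-\alpha)$, so that $\rho_n=T(p_n)+1+v_n$, and let $\theta\in\Theta_n(\rho_n)$.

\subsubsection{False discovery rate}

A fraction in $[0,1]$ does not decrease when $W$ is added to its numerator and denominator. Hence, the case $V=0$ being trivial,
\begin{equation}\label{eq:fdp}
\frac{V}{(V+p_n-W)\vee1}\le\frac{V+W}{V+p_n}\le\frac{V}{V+p_n}+\frac{W}{p_n}.
\end{equation}
Lemma \ref{lem:accept} gives $\E_\theta V\le Ap_n$. The map $y\mapsto y/(y+p_n)$ is increasing and concave, so
\[
R_n^{sup}(\Xi)\le\frac{A}{A+1}+\frac{2\,\E_\theta W}{p_n}.
\]

\subsubsection{False nondiscovery rate}

By \eqref{eq:T}, each signal is missed with probability at most $\Phi(-v_n-1)$. This is at most $\Phi(-v_n)/2$ once $v_n\ge1$, because $\phi(y+1)\le\phi(y)/2$ for $y\ge1$. Thus $2\,\E_\theta W/p_n\le\Phi(-v_n)$. \qed

\section{Discussion}

Lemma \ref{lem:reject} needs no information on how the posterior distributes its mass. Crude bounds on $f$ suffice, because a factor $e^{O(|x|)}$ in the ratio $f(r)/f(x)$ moves the rejection level by only a constant. Regular variation is used once, in the inequality $\pi(u+x)\ge R^{-k}e^{-bx}\pi(u)$.

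The proof also shows that the factor $1+u_0$ comes from \eqref{eq:upper} alone. Although this is not needed above, Condition \ref{cond3} improves that line: in all four theorems, after enlarging $C_1$ by an amount that may depend on $C$, the constant $K(1+u_0)$ can be replaced by
\[
K_*=\max\{K,\,(K-1)(1+u_0)\}.
\]
Indeed, \eqref{eq:tail} and \eqref{eq:cond3} give $\tau^K\lesssim\tau\nu$, so $K\ge1$. Take $r=\sqrt{2K_*}\,\nu\ge\nu$. For $u\le u_0$, convexity in $\kappa$ gives
\[
e^{-\frac{r^2}{2(1+u)}}
\le e^{-r^2/2}+\frac{\kappa(u)}{\kappa(u_0)}\,e^{-\frac{r^2}{2(1+u_0)}}
\le\tau^K+\frac{u\,\tau^{K-1}}{\kappa(u_0)} .
\]
Once $\nu^2\ge u_0\vee1$, Condition \ref{cond3} gives $\int_0^{u_0}u\,\pi(u)\,du\le(1+C)s$. Hence $f(r)\lesssim\nu^2Q\le e^{r}Q$, and the rest of the proof applies with a larger $B$.

When $K=1$ and $C=C_n\to0$, the Bayes risk is then at most $p_n(2\Phi(\sqrt{2C_\psi})-1+o(1))$, whatever the value of $u_0$. No rule does better under Assumption \ref{ass:mu}. The Bayes oracle rejects when $X_i^2$ exceeds $(2+o(1))\log(n/p_n)$, so its missed signals alone contribute this amount. (The oracle risk is displayed with $\sqrt{C_\psi}$ in \citet{Salomond2017}, which corresponds to the normalization $\psi_n\sim2C_\psi^{-1}\log(n/p_n)$.) For horseshoe-type priors this optimality is due to \citet{Ghosh2017}.

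\appendix

\section{Proofs for the adaptive results}\label{app:adapt}

Let $p^+=C^up_n$, and let $p^-$ be the lower bound on $\hp$ in Condition \ref{cond4} or Condition \ref{cond5}. The event $G=\{p^-\le\hp\le p^+\}$ has probability tending to one. Define
\[
\overline V=\#\{i\notin S_0:|X_i|>t(p^+)\},\qquad
\overline W=\#\{i\in S_0:|X_i|<T(p^-)\}.
\]
For large $n$, Lemma \ref{lem:accept} applies at every level $p\le p^+$. Both $t(p)$ and $T(p)$ are nonincreasing in that range, since $\tau\nu$ increases with $\tau$ when $\nu\ge1$. The two lemmas are deterministic, so the error counts of $\Xi^{\hp}$ satisfy
\[
V\le\overline V\ \text{ on }\{\hp\le p^+\},\qquad W\le\overline W\ \text{ on }G,
\]
however $\hp$ depends on the data. In both models, $\E\overline V\le2n\Phi(-t(p^+))\le AC^up_n$.

\subsection{Bayes risk}

By Condition \ref{cond4},
\[
\E_\mu V\le\E_\mu\overline V+n\,\P_\mu(\hp>p^+)\le AC^up_n+o(p_n).
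\]
Next, $W\le|S_0|$ and $\E_\mu|S_0|^2\le p_n^2+p_n\le2p_n^2$. The Cauchy--Schwarz inequality gives
\[
\E_\mu W\le\E_\mu\overline W+p_n\sqrt{2\,\P_\mu(G^c)}
=p_n\Big(2\Phi\big(T(p^-)/\sqrt{\psi_n}\big)-1+o(1)\Big).
\]
Finally $\log(n/p^-)=(1+\zeta+o(1))\log(n/p_n)$, so $T(p^-)^2/\psi_n\to2K(1+u_0)(1+\zeta)C_\psi$. This proves Theorem \ref{thm:abayes}. \qed

\subsection{Minimax risk}

Here $p^-=\gamma_n$ and $\rho_n=T(p^-)+1+v_n$. As in the proof of Theorem \ref{thm:sep}, $2\,\E_\theta\overline W/p_n\le\Phi(-v_n)$ for large $n$. By \eqref{eq:fdp}, the loss is at most $\overline V/(\overline V+p_n)+2\overline W/p_n$ on $G$, and it never exceeds $2$. Concavity yields
\[
R_n^{sup}(\Xi^{\hp})\le\frac{AC^u}{AC^u+1}+\Phi(-v_n)+2\,\P_\theta(G^c).
\]
Theorem \ref{thm:asep} now follows from Condition \ref{cond5}. \qed

\end{document}
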